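\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{The limits of kernel methods beyond the squared loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel methods are said to be unable to adapt to functions with uneven smoothness or compositional structure, and many separations between kernels and neural networks rest on this claim. The theorems behind it, however, concern estimators that are linear in the labels. They cover the squared loss and the Gaussian likelihood, and say nothing about support vector regression, robust regression or Gaussian process classification. We ask whether a different loss, with a suitable kernel, removes the limitation.

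For regression with Gaussian noise, a convex loss can beat the linear minimax risk by an unbounded factor if and only if it grows faster than quadratically. If it does not, then for every kernel, design and target function, kernel ridge regression with the same kernel has at most a constant times its in-sample risk. The loss need not be smooth or strictly convex.

Gaussian process priors show a similar divide. In logistic classification, every such prior is limited to the linear rate on Besov balls, functions of bounded variation and generalized additive models. In density estimation the corresponding statement is false: there are centered Gaussian process priors that attain the minimax rate on spatially inhomogeneous Besov balls, up to a logarithmic factor.
\end{abstract}

\section{Introduction}
Let $\cf$ be a class of real functions on a set $\cx$, and suppose that an unknown $f\in\cf$ is observed through $n$ noisy examples. The goal is to estimate $f$, and a method is judged by its largest error over $\cf$. We study methods that express their prior knowledge through a positive semi-definite kernel. They come in two forms.
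\begin{itemize}
\item A {\em kernel machine} minimizes a convex empirical loss plus a squared norm in a reproducing kernel Hilbert space.
\item A {\em Gaussian process method} uses the kernel as a prior covariance and reports the posterior.
\end{itemize}

These methods have a well-known weakness. On functions of bounded variation on $[0,1]$, the optimal squared error is of order $n^{-2/3}$, while kernel ridge regression has error $\Omega(n^{-1/2})$ whatever the kernel. The only property used in the proof is that ridge regression is linear in the labels. The same is true of the known bounds for general Gaussian process priors, which go through the linearity of the posterior mean.

With any other loss the estimator is nonlinear, and there is reason to think that this matters. Support vector regression selects a sparse, data-dependent set of basis functions and is closely related to basis pursuit \citep{Girosi98}. Soft thresholding, the standard example of an adaptive estimator, is itself a limit of kernel machines: it returns the vector of least Euclidean norm within a given $\ell_\infty$ distance of the data. This leaves a basic question open. {\em Is the limitation caused by the kernel, or only by the squared loss?}

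We show that the answer depends on the growth of the loss. Up to quadratic growth, which includes the absolute, Huber, quantile and $\epsilon$-insensitive losses, no kernel machine improves on ridge regression by more than a constant factor. Every loss of faster growth can improve on all linear estimators by an unbounded factor. Similarly, we prove that all Gaussian process priors are limited to the linear rate in logistic classification, but not in density estimation, where the likelihood contains an exponential.

We first describe the models and the earlier work. The results are stated in Section~\ref{sec:results}.

\subsection{Kernel machines}
Fix a design $x_1,\dots,x_n\in\cx$. We observe $y_i=f(x_i)+\xi_i$, where the $\xi_i$ are independent $N(0,\sigma^2)$ variables, and we identify a function with its vector of values on the design. The risk of an estimator $\hat\theta:\R^n\to\R^n$ is
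\[
\Risk(\hat\theta,f)=\frac1n\,\E\|\hat\theta(y)-f\|^2 .
\]
Let $H$ be a reproducing kernel Hilbert space on $\cx$, let $U$ be a finite dimensional space of unpenalized offsets (e.g., $\{0\}$ or the constants), let $\lambda>0$ and let $\ell:\R\to\R$ be convex. A {\em kernel machine} returns the fitted values $g+u$ of a measurably selected solution of
\begin{equation}\label{eq:machine}
\min_{g\in H,\ u\in U}\ \sum_{i=1}^n\ell\big(y_i-g(x_i)-u(x_i)\big)+\frac\lambda2\|g\|_H^2 .
\end{equation}
All of $H,U,\lambda$ and $\ell$ may depend on $n$, $\sigma$, the design and the class $\cf$.

\subsection{Gaussian process priors}
Let $W$ be a jointly measurable Gaussian process on $\cx$. Its mean and covariance are arbitrary and may depend on $n$. We write $\Pi(\cdot\mid D)$ for the posterior given a sample $D$ of size $n$, and consider two likelihoods.

In {\em classification}, the points $x_i$ are drawn independently from a distribution $P$. The label $y_i\in\{0,1\}$ equals $1$ with probability $\sig(f(x_i))$, where $\sig(t)=1/(1+e^{-t})$. We say that the posterior is {\em $\delta$-accurate at $f$} if
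\[
\E_f\,\Pi\big(\|\sig(W)-\sig(f)\|_{L^2(P)}\le\delta\ \big|\ D\big)\ge 0.9 .
\]
A posterior that contracts at rate $\delta_n$, uniformly over $\cf$, is $O(\delta_n)$-accurate throughout $\cf$ for large $n$.

In {\em density estimation}, $\cx=[0,1]^d$ and the sample is drawn from $\rho_f=e^f/\int e^f$. The prior is the law of $\rho_W$, and the error is the Hellinger distance $d_H(\rho,\rho')=\|\sqrt\rho-\sqrt{\rho'}\|_{L^2}$.

\subsection{Three function classes}\label{sec:classes}
Our examples are the following classes on $[0,1]^d$.
\begin{itemize}
\item {\em Bounded variation.} Here $d=1$, and both $\|f\|_\infty$ and the total variation of $f$ are at most $1$.
\item {\em Besov balls.} The unit ball of $B^s_{p,q}$, with $1\le p<2$, $1\le q\le\infty$ and $s>d/p$. We put $s'=s-d/p+d/2$, so that $s'<s$.
\item {\em Generalized additive models.} Functions $g_0(g_1(x^{(1)})+\dots+g_d(x^{(d)}))$, where all the $g_r$ are $1$-Lipschitz and bounded by $1$.
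\end{itemize}
The table lists the minimax squared error, ignoring logarithms, and the known lower bound for linear estimators. We call the latter the {\em linear rate}.
\begin{center}
\begin{tabular}{lcc}
Class & Minimax rate & Linear rate\\ \hline
Bounded variation & $n^{-2/3}$ & $n^{-1/2}$\\
Besov ball & $n^{-2s/(2s+d)}$ & $n^{-2s'/(2s'+d)}$\\
Generalized additive, $d\ge3$ & $n^{-2/3}$ & $n^{-(d+2)/(2d+2)}$
\end{tabular}
\end{center}

\subsection{Previous Results and Related Work}
The suboptimality of linear estimators was established by \citet{NPT85} and \citet{DJ98}, and for densities by \citet{DJKP96}. Bounds of this kind are the usual way to show that neural networks have better nonparametric rates than kernels \citep{IF19,Suzuki19,HS20,PN23,ZW23}. Among kernel machines they apply only to the squared loss. Dimension arguments \citep{AL19,KMS20} apply to any loss, but they only use the fact that the output lies in an $n$-dimensional space. On the Besov balls above this gives $n^{-2s'/d}$, which is below even the parametric rate.

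\citet{GRS22} proved the linear rate for all Gaussian process priors on generalized additive models, where deep networks are nearly optimal \citep{SH20}. \citet{AW24} did so for Besov classes. Both results are in the Gaussian white noise model. For other likelihoods there are general upper bounds \citep{VZ08} and a technique that gives lower bounds for specific priors \citep{Castillo08}. We know of no earlier result that gives the linear rate for all kernels under a non-quadratic loss, or for all Gaussian priors under a non-Gaussian likelihood.

Comparing a robust smoother with a least squares smoother run on {\em pseudo-data} is an old idea \citep{Huber79,Cox83,ONL07}, and we use it. Those works prove asymptotic equivalence under regularity assumptions on the smoother and the loss. We need a finite sample inequality with no assumption on the kernel.

Laplace wavelet priors are known to attain minimax rates on inhomogeneous Besov classes \citep{ADH21,AW24,Giordano23}. Our contribution for densities is that a Gaussian prior can simulate them.

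\section{Results}\label{sec:results}
We need two definitions. The first concerns the loss.

\begin{definition}[Loss of at most quadratic growth]
A {\em loss} is a convex function $\ell:\R\to\R$ that is not affine. We denote its right derivative by $\psi$. It has {\em at most quadratic growth} if $\ell(r)=O(r^2)$ as $|r|\to\infty$. In that case, for $\xi\sim N(0,\sigma^2)$, we put
\[
\mu=\E\psi(\xi),\qquad \kappa=\frac{\E[\xi\psi(\xi)]}{\sigma^2},\qquad
\Lambda=\sup_{r\in\R}\frac{|\psi(r)-\mu|}{\kappa\,(\sigma+|r|)} .
\]
\end{definition}
Convexity gives $\kappa>0$ and $\psi(r)=O(|r|)$, so $\Lambda$ is finite. Also $\Lambda\ge1/2$, since $\kappa\sigma^2=\E[\xi(\psi(\xi)-\mu)]\le2\Lambda\kappa\sigma^2$. A direct calculation gives $\Lambda\le3$ for $|r|^q$ with $1\le q\le2$, for the Huber loss with any threshold, for the quantile loss at any level, and for the $\epsilon$-insensitive loss with $\epsilon\le\sigma$.

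The second definition describes the functions on which linear estimators fail.
\begin{definition}[Bumps]
Functions $f_1,\dots,f_N:\cx\to[-1,1]$ are {\em $(N,h,a)$-bumps} for a distribution $P$ if at most one of them is nonzero at any point, and $P(|f_j|\ge h)\ge a/N$ for every $j$. Here $h,a\in(0,1]$.
\end{definition}

\subsection{Main Results}
Our first theorem compares a kernel machine with ridge regression at each individual target.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\hat\theta$ be a kernel machine whose loss has at most quadratic growth. Let $\hat\theta_{\rm ridge}$ be the kernel machine with the same $H$, $U$ and $\lambda$ and with the loss $r\mapsto\mu r+\kappa r^2/2$. Then, for every design and every $f$,
\[
\Risk(\hat\theta_{\rm ridge},f)\le C\Lambda^2\,\Risk(\hat\theta,f).
\]
\end{theorem}
The estimator $\hat\theta_{\rm ridge}$ is affine in $y$, and it is linear when $\ell$ is even. Thus every lower bound on the risk of such estimators, over any class, extends to these kernel machines. The growth condition is necessary for each individual loss.

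\begin{theorem}\label{thm:converse}
Let $\sigma=1$ and let $\ell$ be a loss that is not $O(r^2)$. For every $\eta>0$ there are $n$, a class $\cf\subset\R^n$ and a kernel machine $\hat\theta$ with loss $\ell$ such that
\[
\sup_{f\in\cf}\Risk(\hat\theta,f)\le\eta\cdot\inf_{\tilde\theta\ {\rm affine}}\ \sup_{f\in\cf}\Risk(\tilde\theta,f).
\]
\end{theorem}

For bumps, Theorem~\ref{thm:main} gives the following bound. Here and in the next theorem, $c>0$ is an absolute constant.
\begin{corollary}\label{cor:bumps}
Let $f_1,\dots,f_N$ be $(N,h,a)$-bumps for the empirical distribution of the design, with $N\ge2$. Every kernel machine whose loss has at most quadratic growth satisfies
\[
\frac1N\sum_{j=1}^N\Risk(\hat\theta,f_j)\ge\frac{c}{\Lambda^2}\min\left\{\frac{ah^2}{N},\frac{\sigma^2N}{n}\right\}.
\]
\end{corollary}

We obtain the same bound for Gaussian process classification. The design is now random, and the error is measured out of sample and on the probability scale.
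\begin{theorem}\label{thm:gp}
Let $f_1,\dots,f_N$ be $(N,h,a)$-bumps for $P$, with $16\le N\le an/40$. If the posterior of a Gaussian process prior is $\delta$-accurate at every $f_j$, then
\[
\delta^2\ge c\min\left\{\frac{ah^2}{N},\frac{N}{n}\right\}.
\]
\end{theorem}

\begin{corollary}\label{cor:rates}
Let $\cf$ be one of the classes of Section~\ref{sec:classes} and let $r_n$ be its linear rate.
\begin{enumerate}
\item On a regular grid, every kernel machine whose loss has at most quadratic growth satisfies $\sup_{f\in\cf}\Risk(\hat\theta,f)=\Omega(r_n/\Lambda^2)$.
\item For uniform $P$, every Gaussian process posterior that is $\delta$-accurate throughout $\cf$ has $\delta^2=\Omega(r_n)$.
\end{enumerate}
The implied constants depend only on $\cf$ and, in the first part, on $\sigma$.
\end{corollary}

One might expect the same rate in density estimation. Our last main result shows that no such bound holds.
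\begin{theorem}\label{thm:density}
Let $\cf$ be a Besov ball as in Section~\ref{sec:classes}. There are a constant $C$ and centered Gaussian processes $W_n$ with bounded sample paths such that, in density estimation,
\[
\sup_{f\in\cf}\ \E_f\,\Pi\Big(d_H(\rho_{W_n},\rho_f)>Cn^{-\frac{s}{2s+d}}\log n\ \Big|\ D\Big)\longrightarrow0 .
\]
\end{theorem}

\subsection{The main ideas of the proofs}
\subsubsection*{Pseudo-data}
Let $S$ be the smoothing matrix of ridge regression. The optimality condition of (\ref{eq:machine}) reads $\hat\theta=S(\hat\theta+\alpha)$, where $\alpha_i$ is a subgradient of the loss at the $i$-th residual. If $\hat\theta$ is close to $f$ and $\psi$ is Lipschitz, then $\hat\theta+\alpha$ is close to $f+\psi(\xi)$. Ridge regression therefore succeeds on these pseudo-data.

\subsubsection*{Non-smooth losses}
This argument breaks down for the absolute loss. Errors of size $\delta$ flip about a $\delta$ fraction of the signs, so $\|\alpha-\psi(\xi)\|^2$ is of order $n\delta$ rather than $n\delta^2$. However, the bias of $S$ depends only on the mean of $\alpha-\psi(\xi)$, and its variance depends only on the correlation of this vector with $\xi$. To bound both, we vary one label at a time. A monotonicity property, valid for every kernel, shows that averaging over $\xi_i$ smooths out the kinks of the loss, even though the error at $x_i$ depends on $\xi_i$.

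\subsubsection*{Classification}
Integration by parts gives a similar identity for the posterior mean, and the posterior variance bounds the effective dimension of the kernel. The difficulty is that accuracy on the probability scale allows $W$ to be huge at about $n\delta^2$ sample points, whose location depends on $f$. We therefore only get that each bump is close to a fixed low dimensional space outside a sparse set. Choosing one random sample point in each bump avoids most of these sets, and a rank argument finishes the proof.

\subsubsection*{Density estimation}
Suppose that $W$ equals $M\inner{b,z}$ on a set of volume $e^{-M}$, where $z$ is the Gaussian vector that generates $W$. For large $M$ no observation falls in this set. Still, the normalizing constant explodes when $\inner{b,z}>1$, and the likelihood then vanishes. A Gaussian prior can thus impose any finite family of such constraints at no cost, and we use them to build a Laplace prior.

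\section{Additional Results}
{\bf Smooth losses.} For smooth losses the comparison holds for every sample, with no assumption on the noise.
\begin{proposition}\label{prop:smooth}
Replace the loss in (\ref{eq:machine}) by a function $\ell(y,t)$ of the label and the prediction that is convex in $t$, with an $L$-Lipschitz derivative $\ell'$ in $t$. Let $S$ be the matrix of the kernel machine with loss $Lr^2/2$, and let $\zeta_i=-\ell'(y_i,f(x_i))/L$. Then, for all $y$ and $f$,
\[
\|S(f+\zeta)-f\|\le2\|\hat\theta-f\| .
\]
\end{proposition}
In kernel logistic regression with $|f|\le1$ we have $L=1/4$, and the $\zeta_i$ are independent and centered, with variance at least $3$. So the first part of Corollary~\ref{cor:rates} also holds for this method, with the error measured on the logit scale.

\medskip\noindent
{\bf Tuning by the data.} In practice $\lambda$ is chosen by cross-validation, and the amplitude of a Gaussian prior gets a prior of its own. Neither changes the rates in the following cases.
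\begin{theorem}\label{thm:tuning}
Let $\ell$ be an even loss with a Lipschitz derivative, and let $\hat\theta_\lambda$ solve (\ref{eq:machine}). For bumps as in Corollary~\ref{cor:bumps}, with $N\ge4$, there are $j$ and $t\in(0,1]$ such that, for $f=tf_j$,
\[
\frac1n\,\E\inf_{\lambda>0}\|\hat\theta_\lambda-f\|^2\ge c(\ell,\sigma)\min\left\{\frac{ah^2}{N},\frac Nn\right\},
\]
where $c(\ell,\sigma)>0$ does not depend on the kernel.
\end{theorem}

\begin{theorem}\label{thm:amplitude}
Theorem~\ref{thm:gp} also holds for priors $W=m+\sqrt\tau\,G$, where $m$ is a fixed function, $G$ is a centered Gaussian process and $\tau>0$ is any random variable independent of $G$.
\end{theorem}

\noindent
{\bf Out-of-sample error.} If the marginal distribution may be discrete, the bound for kernel machines extends to the prediction error on a fresh point.
\begin{corollary}\label{cor:outofsample}
Let $f_1,\dots,f_N$ be $(N,h,a)$-bumps, with $N\ge2$ and $n\ge8N\log(4N)$. There is a distribution $P$, depending only on the bumps, such that for a design drawn from $P$, the output $\hat f$ of every kernel machine whose loss has at most quadratic growth satisfies
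\[
\max_j\E_{f_j}\|\hat f-f_j\|_{L^2(P)}^2\ge\frac{c}{\Lambda^2}\min\left\{\frac{h^2}{N},\frac{\sigma^2N}{n}\right\}.
\]
\end{corollary}

\section{Conclusion}
For the losses that are commonly used in regression, and for logistic classification, the linear rate is a consequence of the Hilbert penalty or Gaussian prior. It does not depend on the estimator being linear. Faster growing losses can escape it. Several questions remain.

First, Theorem~\ref{thm:main} concerns the error at the design points. Under a continuous marginal, a machine may interpolate the noise and still predict well, and our regression bounds do not cover this case.

Second, we allow the data to choose the scale of the kernel but not its shape. A rich enough family of kernels can adapt, and it would be interesting to know how rich it must be.

Finally, the priors of Theorem~\ref{thm:density} have enormous variance on a tiny set. They rule out a lower bound for all Gaussian priors, but they are not meant for practical use. We have not determined which condition on the covariance restores the linear rate for densities.

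\section{Proofs}
\subsection{Background and Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Unless stated otherwise, $c,C,C_0,C_1,\dots$ are positive absolute constants.

\subsubsection{Smoothing matrices}
In terms of the fitted values, program (\ref{eq:machine}) is
\[
\min_{\theta\in\R^n}\ \sum_i\ell(y_i-\theta_i)+\mathcal P(\theta),
\]
where $\mathcal P$ is a positive semi-definite quadratic form on a subspace of $\R^n$ and is $+\infty$ elsewhere. Let $Sz$ be the minimizer of $\frac12\|z-\theta\|^2+\mathcal P(\theta)$. Then $S$ is a symmetric matrix with $0\preceq S\preceq I$, and $\theta=Sz$ if and only if $z-\theta\in\partial\mathcal P(\theta)$. As $\ell$ is finite, every solution $\hat\theta$ has a vector $\alpha$ with
\begin{equation}\label{eq:kkt}
\alpha\in\partial\mathcal P(\hat\theta),\qquad \alpha_i\in\partial\ell(y_i-\hat\theta_i),\qquad\text{and hence}\qquad \hat\theta=S(\hat\theta+\alpha).
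\end{equation}
We take the $\alpha$ of least norm, which is a measurable function of $y$.

\subsubsection{Affine estimators}
The following bound is standard.
\begin{lemma}\label{lem:affine}
Let $N\ge2$ and let $f_1,\dots,f_N\in\R^n$ be orthogonal vectors of norm at least $r$. For every matrix $A$ and vector $b$,
\[
\frac1N\sum_j\E\|A(f_j+\xi)+b-f_j\|^2\ge\frac14\min\{r^2,\sigma^2N\}.
\]
\end{lemma}
\begin{proof}
Let $\Sigma$ be the covariance of a uniformly chosen $f_j$. It is a rank one perturbation of $\frac1N\sum_jf_jf_j^T$, so it has $N-1$ orthonormal eigenvectors $u$ with eigenvalue at least $v=r^2/N$. The left side is at least $\tr((I-A)\Sigma(I-A)^T)+\sigma^2\|A\|_F^2$. Each such $u$ contributes at least $v(1-\inner{u,Au})^2+\sigma^2\inner{u,Au}^2\ge\frac12\min\{v,\sigma^2\}$.
\end{proof}

\subsubsection{Log-concave distributions}
Affine images of log-concave distributions are log-concave. A log-concave density on $\R$ with variance $v$ is bounded by $1/\sqrt v$ \citep[Lemma 5.5]{LV07}.

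Suppose that $Z$ has density $e^{-\Phi}$ on $\R^n$, where $\Phi$ is smooth and $I\preceq\nabla^2\Phi\preceq A$ for a fixed matrix $A$. Integration by parts gives $\E\nabla\Phi(Z)=0$, $\E[\nabla\Phi(Z)Z^T]=I$ and $\E[\nabla\Phi\nabla\Phi^T]=\E\nabla^2\Phi\preceq A$. Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:cr}
\E\nabla\Phi(Z)=0,\qquad\Cov(Z)\succeq A^{-1}.
\end{equation}

\subsection{Changing a single label}\label{sec:single}
In this subsection $\sigma=\kappa=1$. We fix $f$ and write $e=\hat\theta-f$. We denote by $\E_i$ the expectation over $\xi_i$, with the other noise variables fixed.

\begin{lemma}\label{lem:monotone}
Suppose that $y'$ is obtained from $y$ by increasing the $i$-th coordinate. Then $\alpha_i(y')=\alpha_i(y)$ or $\hat\theta_i(y')\ge\hat\theta_i(y)$.
\end{lemma}
\begin{proof}
Let $\Delta$ denote the change from $y$ to $y'$. Subdifferentials are monotone, so (\ref{eq:kkt}) gives $\sum_j\Delta\alpha_j\Delta\hat\theta_j\ge0$, and $\Delta\alpha_j(\Delta y_j-\Delta\hat\theta_j)\ge0$ for each $j$. For $j\ne i$ the latter says that $\Delta\alpha_j\Delta\hat\theta_j\le0$. Therefore
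\[
0\le\Delta\alpha_i\Delta\hat\theta_i\le\Delta\alpha_i\Delta y_i .
\]
If $\Delta\alpha_i\ne0$, it follows that $\Delta\alpha_i>0$, and then that $\Delta\hat\theta_i\ge0$.
\end{proof}

\begin{lemma}[main]\label{lem:main}
For every $i$ and every value of the other noise variables,
\[
\E_i\big[(1+|\xi_i|)\,|\alpha_i-\psi(\xi_i)|\big]\le C_0\Lambda\sqrt{\E_ie_i^2}.
\]
\end{lemma}
\begin{proof}
Write $\alpha(t)$ and $e(t)$ for the values of $\alpha_i$ and $e_i$ when $\xi_i=t$, and let $\psi_-$ be the left derivative of $\ell$. By (\ref{eq:kkt}), $\psi_-(t-e(t))\le\alpha(t)\le\psi(t-e(t))$. We claim that for all $t<t'$,
\begin{equation}\label{eq:swap}
\alpha(t)\ge\psi_-(t-e(t'))\qquad\text{and}\qquad\alpha(t')\le\psi(t'-e(t)).
\end{equation}
If $e(t')\ge e(t)$, this follows from the monotonicity of $\psi_-$ and $\psi$. Otherwise $\alpha(t)=\alpha(t')$ by Lemma~\ref{lem:monotone}. This common value is at least $\psi_-(t'-e(t'))\ge\psi_-(t-e(t'))$ and at most $\psi(t-e(t))\le\psi(t'-e(t))$, as claimed.

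Let $\varepsilon^2=\E_ie_i^2$, which we may assume to be finite, and let $T(t)=\Pr(\xi_i>t)$. Fix an integer $k$ and put $\eta_k=\varepsilon/\sqrt{T(|k|+1)}$. For $t\in[k,k+1]$, each of the half-lines $(-\infty,t)$ and $(t,\infty)$ has Gaussian measure at least $T(|k|+1)$. Each therefore contains a point at which $|e|\le\eta_k$. Applying (\ref{eq:swap}) with these two points,
\[
\psi_-(t-\eta_k)\le\alpha(t)\le\psi(t+\eta_k).
\]
The value $\psi(t)$ lies in the same interval, and $\psi_-=\psi$ almost everywhere. Hence
\[
\int_k^{k+1}|\alpha(t)-\psi(t)|\,dt\le\int_k^{k+1}\big(\psi(t+\eta_k)-\psi(t-\eta_k)\big)\,dt\le4\Lambda(|k|+3)\eta_k .
\]
To verify the last step, recall that $|\psi(r)-\mu|\le\Lambda(1+|r|)$. If $\eta_k\ge1$, the integrand is at most $2\Lambda(|k|+2+\eta_k)$. If $\eta_k<1$, rewrite the integral as $\int_{-\eta_k}^{\eta_k}(\psi(k+1+r)-\psi(k+r))\,dr$, whose integrand is at most $2\Lambda(|k|+3)$.

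Summing over $k$, the expectation in the lemma is at most
\[
4\Lambda\varepsilon\sum_{k\in\mathbb Z}\frac{(|k|+2)(|k|+3)}{\sqrt{T(|k|+1)}}\ \max_{t\in[k,k+1]}e^{-t^2/2}.
\]
The $k$-th term is $\exp(-k^2/4+O(|k|+1))$, so the series converges.
\end{proof}

\subsection{Kernel machines}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Measuring labels in units of $\sigma$ and dividing the objective by $\kappa\sigma^2$, we may assume that $\sigma=\kappa=1$. This does not change $\Lambda$. Now $\hat\theta_{\rm ridge}=S(y+\mu\one)$, so
\begin{equation}\label{eq:ridgerisk}
n\Risk(\hat\theta_{\rm ridge},f)=\|(I-S)f-\mu S\one\|^2+\|S\|_F^2 .
\end{equation}
Assume that $R=\E\|e\|^2$ is finite. Put $w=\alpha-\psi(\xi)$, with $\psi$ applied coordinatewise. By (\ref{eq:kkt}),
\begin{equation}\label{eq:identity}
(I-S)f-S\psi(\xi)=Sw-(I-S)e .
\end{equation}
Lemma~\ref{lem:main} shows that $w_i$ and $w_i\xi_j$ are integrable, and that both $(\E w_i)^2$ and $(\E[w_i\xi_i])^2$ are at most $C_0^2\Lambda^2\E e_i^2$. For $j\ne i$ we have $\E[w_i\xi_j]=\E[\xi_j\E_iw_i]$. The variables $\xi_j$ are orthonormal, so Bessel's inequality and Lemma~\ref{lem:main} give
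\[
\sum_{j\ne i}(\E[w_i\xi_j])^2\le\E(\E_iw_i)^2\le C_0^2\Lambda^2\E e_i^2 .
\]
Summing over $i$, we get $\|\E w\|^2\le C_0^2\Lambda^2R$ and $\|\E[w\xi^T]\|_F^2\le2C_0^2\Lambda^2R$. Also $\|\E e\|^2\le R$ and, by Bessel's inequality, $\|\E[e\xi^T]\|_F^2\le R$.

Recall that $\|S\|\le1$ and $\|I-S\|\le1$. Taking the expectation of (\ref{eq:identity}) gives
\[
\|(I-S)f-\mu S\one\|\le(1+C_0\Lambda)\sqrt R .
\]
Next multiply (\ref{eq:identity}) by $\xi^T$ and take the expectation. Since $\E[\psi(\xi)\xi^T]=I$, the left side becomes $-S$. Thus
\[
\|S\|_F\le(1+\sqrt2C_0\Lambda)\sqrt R .
\]
The theorem follows from (\ref{eq:ridgerisk}) and $\Lambda\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
After reflecting $\ell$ if necessary, $\limsup_{r\to+\infty}\psi(r)/r=\infty$. Use the penalty $\|\theta\|^2/(2k)$, which comes from a multiple of the identity kernel. The machine applies to each label the map
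\[
G_k(y)=\operatorname*{argmin}_{\theta\in\R}\ \ell(y-\theta)+\frac{\theta^2}{2k}.
\]
This is the identity minus the proximal map of $k\ell$. Hence it is $1$-Lipschitz and tends to $0$ pointwise as $k\to0$. Let $\beta=\min\{1,\eta/24\}$. By dominated convergence we can fix $k$ with $\E G_k(\xi_1)^2\le\beta$.

Choose $r\ge1$ such that $M=r+k\psi(r)$ is at least $r/\sqrt\beta$. The optimality condition gives $G_k(M)=M-r$. Let $n=\lceil M^2\rceil$, and let $\cf$ consist of the standard basis vectors multiplied by $M$. We may assume that $n\ge2$. For every $f\in\cf$,
\[
\E\|\hat\theta-f\|^2\le\beta n+\E(r+|\xi_1|)^2\le2\beta M^2+4r^2\le6\beta M^2 .
\]
By Lemma~\ref{lem:affine}, every affine estimator has expected squared error at least $M^2/4$ at some $f\in\cf$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bumps}]
On the design, the bumps are orthogonal vectors with $\|f_j\|^2\ge nah^2/N$. Apply Lemma~\ref{lem:affine} to $\hat\theta_{\rm ridge}$ and use Theorem~\ref{thm:main}.
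\end{proof}

\subsection{Gaussian process classification}
Fix $\delta>0$ and a target $f$ with $|f|\le1$. Put $R=n\delta^2$ and $p_i=\sig(f(x_i))\in[1/4,3/4]$. Let $E$ be the event $\|\sig(W)-\sig(f)\|_{L^2(P)}\le\delta$. We write $\Pi[\,\cdot\mid D]$ for posterior expectations. The first step is to pass from fresh points to sample points.

\begin{lemma}\label{lem:transfer}
For every prior, $\ \E_f\,\Pi\big[1_E\sum_i(\sig(W(x_i))-p_i)^2\ \big|\ D\big]\le64R$.
\end{lemma}
\begin{proof}
Fix $i$, and let $\nu$ be the posterior given the other examples. If $\nu(E)=0$, the $i$-th term vanishes. Otherwise let $\nu_E$ be $\nu$ conditioned on $E$, and put $q=\nu_E[(\sig(W(x_i))-p_i)^2]$. Since $\nu_E$ does not depend on $x_i$, the expectation of $q$ over $x_i$ is at most $\delta^2$.

The likelihood $L_i$ of the $i$-th label satisfies $\frac14-|\sig(W(x_i))-p_i|\le L_i\le1$. Thus $\nu_E[L_i]\ge\frac14-\sqrt q$, and
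\[
\Pi\big[1_E(\sig(W(x_i))-p_i)^2\mid D\big]=\frac{\nu[1_E(\sig(W(x_i))-p_i)^2L_i]}{\nu[L_i]}\le\frac{q}{\nu_E[L_i]} .
\]
If $q\le1/64$ this is at most $8q$. Otherwise, the left side is at most $1\le64q$.
\end{proof}

Log-concavity lets us remove the event $E$.
\begin{lemma}\label{lem:upgrade}
Let $X$ be a log-concave real random variable, possibly constant. Let $|b|\le1$, and let $E'$ be an event of probability at least $1/2$. Then
\[
\min\{1,\E(X-b)^2\}\le C\,\E\big[1_{E'}(\sig(X)-\sig(b))^2\big].
\]
\end{lemma}
\begin{proof}
Let $t^2=\E(X-b)^2$ and assume $t>0$. We claim that $\Pr(|X-b|\le t/64)\le1/4$. If the standard deviation of $X$ is at least $t/8$, this holds because the density is at most $8/t$. Otherwise $|\E X-b|\ge0.99t$, and it follows from Chebyshev's inequality. So with probability at least $1/4$, the event $E'$ occurs and $|X-b|>t/64$. Finally, $|\sig(x)-\sig(b)|\ge\frac1{10}\min\{1,|x-b|\}$ for all $x$.
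\end{proof}

\begin{lemma}\label{lem:subspace}
For every Gaussian process prior there is a subspace $V\subseteq\R^n$, depending only on the prior and the design, with the following property. If the posterior is $\delta$-accurate at $f$, then with probability at least $0.6$ over the design,
\begin{equation}\label{eq:subspace}
\dim V\le C_2R+1\qquad\text{and}\qquad\sum_i\min\{1,(f(x_i)-v_i)^2\}\le C_2R\ \text{ for some }v\in V.
\end{equation}
\end{lemma}
\begin{proof}
Let $m$ and $K$ be the prior mean and covariance of $(W(x_i))_{i\le n}$, and let $S=K(I+K)^{-1}$. Let $V$ be spanned by $m$ and the eigenvectors of $K$ with eigenvalue greater than $1$. Let $Q$ be the projection on the span of the other eigenvectors. Comparing eigenvalues,
\begin{equation}\label{eq:spectral}
\dim V\le2\tr S+1,\qquad\|QK\|\le1,\qquad\|QK\|_F^2\le2\tr S .
\end{equation}

Put $t_i^2=\Pi[(W(x_i)-f(x_i))^2\mid D]$. By Markov's inequality, $\Pi(E\mid D)\ge1/2$ with probability at least $0.8$. Also, the posterior expectation in Lemma~\ref{lem:transfer} is at most $640R$ with probability at least $0.9$. The posterior law of each $W(x_i)$ is log-concave. So Lemma~\ref{lem:upgrade} shows that with probability at least $0.7$,
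\begin{equation}\label{eq:ti}
\sum_i\min\{1,t_i^2\}\le C_1R .
\end{equation}
Given the design, the expectation of $\|QK(y-p)\|^2$ is at most $\frac14\|QK\|_F^2$. Hence, with probability at least $0.9$,
\begin{equation}\label{eq:noise}
\|QK(y-p)\|^2\le5\tr S .
\end{equation}
We show that (\ref{eq:ti}) and (\ref{eq:noise}) imply (\ref{eq:subspace}). This suffices, since (\ref{eq:subspace}) does not involve the labels.

Write $(W(x_i))_i=m+K^{1/2}Z$, with $Z$ standard Gaussian under the prior. The posterior density of $Z$ is $e^{-\Phi}$, where
\[
\nabla\Phi(z)=z-K^{1/2}\big(y-\sig(m+K^{1/2}z)\big),\qquad I\preceq\nabla^2\Phi\preceq I+K .
\]
By (\ref{eq:cr}), the posterior covariance of $(W(x_i))_i$ is at least $S$. Thus $S_{ii}\le\min\{1,t_i^2\}$ and $\tr S\le C_1R$, which gives the bound on $\dim V$.

Let $\bar\theta_i$ and $\bar p_i$ be the posterior means of $W(x_i)$ and $\sig(W(x_i))$. By (\ref{eq:cr}), $\bar\theta=m+K(y-\bar p)$. Since $|\bar p_i-p_i|\le\min\{1,t_i\}$, we have $\|\bar p-p\|^2\le C_1R$. The vector $v=m+(I-Q)K(y-\bar p)$ belongs to $V$, and
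\[
\|\bar\theta-v\|^2\le2\|QK(y-p)\|^2+2\|QK(p-\bar p)\|^2\le12C_1R .
\]
As $|\bar\theta_i-f(x_i)|\le t_i$, we conclude that
\[
\sum_i\min\{1,(f(x_i)-v_i)^2\}\le2\sum_i\min\{1,t_i^2\}+2\|\bar\theta-v\|^2\le26C_1R .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gp}]
We may assume that $\delta^2\le ah^2/(16C_2N)$, since otherwise there is nothing to prove. Let $I_j=\{i:|f_j(x_i)|\ge h\}$. These sets are disjoint. Each $|I_j|$ is binomial with mean at least $an/N\ge40$, so by Chebyshev's inequality $|I_j|\ge an/(2N)$ with probability at least $0.9$. For each $j$, this event and (\ref{eq:subspace}) for $f=f_j$ hold together with probability at least $1/2$. Fix a design for which both hold for all $j$ in a set $J$ of size at least $N/2$. For $j\in J$, let $v^j\in V$ be the vector given by (\ref{eq:subspace}).

For each $k\in J$ choose $i_k$ uniformly from $I_k$, and put
\[
T_j=\sum_{k\in J}\min\big\{1,(f_j(x_{i_k})-v^j_{i_k})^2\big\}.
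\]
Then $\E T_j\le\frac{2N}{an}C_2R\le h^2/8$. Hence the indices can be fixed so that $T_j\le h^2/4$ for all $j$ in a set $J'\subseteq J$ of size at least $N/4$. As $h\le1$, no term of these sums is truncated.

Let $V'\subseteq\R^J$ be the restriction of $V$ to the chosen coordinates. The restriction of $f_j$ is a multiple of the $j$-th standard basis vector, of length at least $h$. For $j\in J'$ it is within distance $h/2$ of $V'$. So the projection of that basis vector on $V'$ has squared norm at least $3/4$. Taking the trace of the projection,
\[
C_2R+1\ge\dim V'\ge\frac34|J'|\ge\frac{3N}{16}.
\]
Since $N\ge16$, this gives $n\delta^2=R\ge N/(8C_2)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
Divide $[0,1]^d$ into $N=k^d$ equal cubes with centers $z_j$. We use the standard bumps for each class.
\begin{itemize}
\item For bounded variation, take half the indicator of each interval. Then $h=1/2$.
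\item For the Besov ball, take $ck^{d/p-s}\varphi(k(x-z_j))$. Here $\varphi$ is a fixed nonzero smooth function supported in $(-1/2,1/2)^d$, and $c$ is small enough, depending on the class. Then $h\asymp k^{d/p-s}$ and $h^2/N\asymp k^{-2s'}$.
\item For generalized additive models, take $(\frac1{2k}-\|x-z_j\|_1)_+$, as in \citet{GRS22}. Then $h=1/(4k)$ and $h^2/N\asymp k^{-d-2}$.
\end{itemize}
Choose $k$ so that $h^2/N\asymp N/n$. Both quantities are then of order $r_n$, and $N=O(\sqrt n)$. For large $n$, the parameter $a$ can be taken to be a constant, both for the uniform distribution and for the grid. Now apply Corollary~\ref{cor:bumps} and Theorem~\ref{thm:gp}.
\end{proof}

\subsection{Density estimation}
Let $b_1,\dots,b_T$ be bounded measurable functions on $[0,1]^d$, and write $g_\beta=\sum_k\beta_kb_k$. Given weights $\lambda_k>0$, put $\|\beta\|_\lambda=\sum_k\lambda_k|\beta_k|$. Let $\Pi_\lambda$ be the Laplace prior, with density proportional to $e^{-\|\beta\|_\lambda}$, for the model $\beta\mapsto\rho_{g_\beta}$.

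\subsubsection{A Gaussian prior can simulate a Laplace prior}
\begin{lemma}\label{lem:simulate}
For every $n$, $B\ge1$ and $\gamma>0$ there is a centered Gaussian process $W$ with bounded sample paths such that, for every density $\rho\le B$ and every $\delta>0$,
\[
\E_\rho\,\Pi\big(d_H(\rho_W,\rho)>\delta+\gamma\mid D\big)\le\E_\rho\,\Pi_\lambda\big(d_H(\rho_{g_\beta},\rho)>\delta\mid D\big)+\gamma .
\]
\end{lemma}
\begin{proof}
The construction has three parameters $m$, $v$ and $M$. The set
\[
\mathcal K=\Big\{z=(\beta,u)\in\R^{T}\times\R^m:\ \frac{\|\beta\|_\lambda}{m}+\|u\|_\infty\le1\Big\}
\]
is the unit ball of a polyhedral norm. So $\mathcal K=\{z:\inner{w_l,z}\le1,\ l=1,\dots,L\}$ for some vectors $w_l$. Let $A_l$ be the set of points whose first coordinate lies in $[(l-1)e^{-M},le^{-M})$, and let $A=\bigcup_lA_l$. We take $M$ large enough that $A$ has volume at most $1/2$. Draw $z\sim N(0,vI)$ and define
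\[
W(x)=\begin{cases}M\inner{w_l,z}&x\in A_l,\\ g_\beta(x)&x\notin A.\end{cases}
\]
This process is linear in $z$, so it is centered and Gaussian.

For a sample $D\in([0,1]^d)^n$, let $\Delta(D)$ be the sum of two quantities. The first is the total variation distance between the posterior laws of $\beta$ under $\Pi$ and under $\Pi_\lambda$. The second is $\Pi(d_H(\rho_W,\rho_{g_\beta})>\gamma\mid D)$. Neither depends on $\rho$ or $\delta$. By the triangle inequality, it suffices to choose the parameters so that $B^n\int\Delta(D)\,dD\le\gamma$. Since $\Delta\le2$, it is enough to show that for almost every $D$, the quantity $\Delta(D)$ tends to $0$ when we let $M\to\infty$, then $v\to\infty$, and then $m\to\infty$.

For almost every $D$, no observation lies in $A$ once $M$ is large. The likelihood is then $\prod_ie^{g_\beta(x_i)}/Z_M(z)^n$, where
\[
Z_M(z)=\int_{A^c}e^{g_\beta}+\sum_le^{M(\inner{w_l,z}-1)} .
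\]
If $z\notin\mathcal K$, then $Z_M(z)\to\infty$. If $z$ is in the interior of $\mathcal K$, then $Z_M(z)\to\int e^{g_\beta}$, and $\rho_W\to\rho_{g_\beta}$ in $L^1$ and hence in $d_H$. The likelihood is at most $2^ne^{2n\|g_\beta\|_\infty}$, which is integrable under the prior. By dominated convergence, the second term of $\Delta(D)$ tends to $0$. Moreover, the posterior of $z$ converges in total variation to the law with density proportional to
\[
1_{\mathcal K}(z)\,e^{-\|z\|^2/(2v)}\prod_i\rho_{g_\beta}(x_i).
\]
As $v\to\infty$, the Gaussian factor tends to $1$ uniformly on $\mathcal K$. Integrating out $u$ then leaves a density proportional to $(1-\|\beta\|_\lambda/m)_+^m\prod_i\rho_{g_\beta}(x_i)$. As $m\to\infty$, this expression converges to $e^{-\|\beta\|_\lambda}\prod_i\rho_{g_\beta}(x_i)$ and is dominated by it. By Fubini's theorem, the limit is integrable in $\beta$ for almost every $D$. So the first term of $\Delta(D)$ also tends to $0$.
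\end{proof}

\subsubsection{Theorem \ref{thm:density}}
In this subsection constants may depend on $\cf$. The functions in $\cf$ are uniformly bounded, and hence so are the densities $\rho_f$. By Lemma~\ref{lem:simulate} with $\gamma=1/n$, it suffices to find a Laplace prior with the required rate. We give the argument in full, using the summability method of \citet{WLP07}.

We need a standard fact \citep[Section 4.3]{GN16}. There is a wavelet basis $\{b_{jk}\}$ on $[0,1]^d$, normalized in the supremum norm, with $\Theta(2^{jd})$ functions at level $j\ge0$ and with $\sup_x\sum_k|b_{jk}(x)|=O(1)$. The coefficients of every $f\in\cf$ satisfy
\[
\sum_k|f_{jk}|^p\le C2^{-j(sp-d)} .
\]
Let $\varepsilon=n^{-s/(2s+d)}$, and choose $j_0$ with $2^{-j_0s}\asymp\varepsilon$, so that $2^{j_0d}\asymp n\varepsilon^2$. Since $s>d/p$, there is a level $J>j_0$ with $J\asymp\log n$ such that dropping all higher levels changes each $f\in\cf$ by at most $\varepsilon$ in the supremum norm. We use the $T$ wavelets of level at most $J$, so $\log T\asymp\log n$. Give them the weights
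\[
\lambda_{jk}=1\ \ (j\le j_0),\qquad\lambda_{jk}=\frac{2\log T}{\varepsilon}\ \ (j>j_0).
\]
Let $\eta=C_3\varepsilon\log n$, with $C_3$ so large that $\|\beta-\beta'\|_\infty\le2\varepsilon$ implies $\|g_\beta-g_{\beta'}\|_\infty\le\eta-\varepsilon$. We take $n$ large. In particular, $\eta\le1$.

\medskip\noindent{\bf Prior mass.}
Fix $f\in\cf$. Obtain $\beta^*$ from its coefficients of level at most $J$ by zeroing those with $j>j_0$ and $|f_{jk}|\le\varepsilon$. Then
\[
\|\beta^*\|_\lambda\le C2^{j_0d}+2\varepsilon^{-p}\log T\sum_{j>j_0}\sum_k|f_{jk}|^p=O(n\varepsilon^2\log n).
\]
On the box $\mathcal B=\beta^*+[-\varepsilon,\varepsilon]^T$ we have $\|g_\beta-f\|_\infty\le\eta$, and
\[
\Pi_\lambda(\mathcal B)\ge e^{-\|\beta^*\|_\lambda}\prod_{j,k}(1-e^{-\lambda_{jk}\varepsilon})\ge e^{-O(n\varepsilon^2\log n)}\ge e^{-n\eta^2}.
\]
Let $\mathcal L(\beta)=\prod_i\rho_{g_\beta}(x_i)/\rho_f(x_i)$. For $\beta\in\mathcal B$, the function $\log(\rho_{g_\beta}/\rho_f)$ has oscillation at most $2\eta$, and its exponential has mean $1$ under $\rho_f$. By Hoeffding's lemma its mean is at least $-\eta^2/2$. Its average over $\beta\sim\Pi_\lambda(\cdot\mid\mathcal B)$ obeys the same bounds on the oscillation and the mean. Jensen's and Hoeffding's inequalities now show that, with probability at least $1-e^{-n\eta^2/8}$,
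\begin{equation}\label{eq:denominator}
\int\mathcal L\,d\Pi_\lambda\ge\Pi_\lambda(\mathcal B)\,e^{-n\eta^2}\ge e^{-2n\eta^2}.
\end{equation}

\noindent{\bf Distant densities.}
Partition $\R^T$ into cells $\Gamma$ that are products of intervals $[(2m-1)\varepsilon,(2m+1)\varepsilon)$ with $m\in\mathbb Z$. Summing a geometric series in each coordinate,
\[
\sum_\Gamma\sqrt{\Pi_\lambda(\Gamma)}\le\prod_{j,k}\Big(1+\frac1{\sinh(\lambda_{jk}\varepsilon/2)}\Big)\le\Big(1+\frac2\varepsilon\Big)^{O(n\varepsilon^2)}\Big(1+\frac3T\Big)^T\le e^{n\eta^2}.
\]
Two densities in the same cell have a log-ratio bounded by $2\eta$, so their Hellinger distance is at most $e^\eta-1\le2\eta$. Call a cell {\em distant} if it contains a density at distance more than $10\eta$ from $\rho_f$. Hellinger balls are convex. Thus every mixture $q$ of densities from a distant cell has $d_H(q,\rho_f)\ge8\eta$, which means that $\int\sqrt{q\rho_f}\le1-32\eta^2$.

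Write $\int_\Gamma\mathcal L\,d\Pi_\lambda=\Pi_\lambda(\Gamma)\prod_iq_i(x_i)/\rho_f(x_i)$, where $q_i$ is the predictive density given $x_1,\dots,x_{i-1}$ under $\Pi_\lambda(\cdot\mid\Gamma)$. Each $q_i$ is a mixture of densities from $\Gamma$. Integrating out $x_n,\dots,x_1$ in turn,
\[
\E_f\Big(\sum_{\Gamma\ \rm distant}\int_\Gamma\mathcal L\,d\Pi_\lambda\Big)^{1/2}\le\sum_{\Gamma\ \rm distant}\sqrt{\Pi_\lambda(\Gamma)}\,e^{-32n\eta^2}\le e^{-31n\eta^2}.
\]
A probability is at most its square root. Combining this with (\ref{eq:denominator}),
\[
\E_f\,\Pi_\lambda\big(d_H(\rho_{g_\beta},\rho_f)>10\eta\mid D\big)\le e^{-30n\eta^2}+e^{-n\eta^2/8}.
\]
The bound does not depend on $f$ and tends to $0$. \qed

\subsection{Proofs of the additional results}
\begin{proof}[Proof of Proposition \ref{prop:smooth}]
Divide the objective by $L$. As in (\ref{eq:kkt}), $\hat\theta=Sz$ with $z_i=\hat\theta_i-\ell'(y_i,\hat\theta_i)/L$. The map $t\mapsto t-\ell'(y_i,t)/L$ is $1$-Lipschitz, so $\|z-(f+\zeta)\|\le\|\hat\theta-f\|$. Hence $\|S(f+\zeta)-\hat\theta\|\le\|\hat\theta-f\|$.
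\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tuning}]
Let $L$ be the Lipschitz constant of $\psi$. The variables $\zeta_i=\psi(\xi_i)/L$ are independent and centered, and do not depend on $f$. They have variance $v>0$ and a finite fourth moment. By Proposition~\ref{prop:smooth}, it suffices to bound from below the norm of $e_\lambda=S_\lambda\zeta-(I-S_\lambda)f$. We can write $S_\lambda=\sum_k(1+\lambda\omega_k)^{-1}u_ku_k^T$, with an orthonormal basis $u_k$ and $0\le\omega_1\le\dots\le\omega_n\le\infty$. Let $m=\lfloor N/4\rfloor$, and let $Q$ be the projection on the span of $u_1,\dots,u_m$.

If $\lambda\omega_m\le1$, then $S_\lambda\succeq I/2$ on the range of $Q$. Inverting it there gives $\|Q\zeta\|\le2\|e_\lambda\|+\|f\|$. Otherwise $I-S_\lambda\succeq I/2$ on the orthogonal complement. Inverting it there gives $\dist(f,V_\zeta)\le2\|e_\lambda\|$, where $V_\zeta$ is spanned by $u_1,\dots,u_m$ and $\sum_{k>m}\omega_k^{-1}\inner{\zeta,u_k}u_k$. (If $\omega_m=0$ the second case never occurs, and we omit the last vector.)

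Scale the bumps down to a common norm $r$, with $r^2=\min\{nah^2/N,\,mv/8\}$. On the event $\|Q\zeta\|\ge2r$, both cases give $2\|e_\lambda\|\ge\dist(f,V_\zeta)$ for every $\lambda$ and every scaled bump $f$. Since $\dim V_\zeta\le N/2$, the average of $\dist(f,V_\zeta)^2$ over the bumps is at least $r^2/2$. Finally, $\E\|Q\zeta\|^2=mv$ and $\E\|Q\zeta\|^4\le3m^2\E\zeta_1^4$. By the Paley--Zygmund inequality, the event has probability at least $v^2/(12\E\zeta_1^4)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:amplitude}]
Only Lemma~\ref{lem:subspace} needs to be adapted, and $V$ may now depend on $\delta$ as well. Let $K$ be the covariance of $G$ on the design, and let $S_\tau=\tau K(I+\tau K)^{-1}$. If $\tr S_\tau\le C_1R$ for all $\tau$, then $K$ has rank at most $C_1R$. In this case let $V$ be spanned by $m$ and the range of $K$, and let $Q$ be the projection on the kernel of $K$. Otherwise let $\tau^*$ be the largest $\tau$ with $\tr S_\tau\le C_1R$. Define $V$ and $Q$ from $\tau^*K$, and use (\ref{eq:spectral}) and (\ref{eq:noise}) for this matrix.

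Draw $\tau$ from its posterior. Lemma~\ref{lem:transfer} holds for every prior. So Markov's inequality over the pair $(D,\tau)$ gives (\ref{eq:ti}) for the posterior given $\tau$, with probability at least $0.7$. This is the posterior of a Gaussian prior with covariance $\tau K$. As before, (\ref{eq:ti}) implies that $\tr S_\tau\le C_1R$. The remainder $\bar\theta-v=\tau QK(y-\bar p)$ vanishes in the first case. In the second case $\tau\le\tau^*$, so its norm is at most $\|\tau^*QK(y-\bar p)\|$. The rest of the proof is unchanged.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:outofsample}]
Choose points $z_j$ with $|f_j(z_j)|\ge h$, and let $P$ be uniform on them. By Chernoff's bound, with probability at least $1-2Ne^{-n/(8N)}\ge1/2$, every $z_j$ appears in the design between $n/(2N)$ and $2n/N$ times. For such a design, the $f_j$ are $(N,h,1/2)$-bumps for the empirical distribution. Also, the squared $L^2(P)$ error is at least half of the mean squared error on the design. Apply Corollary~\ref{cor:bumps} conditionally on the design.
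\end{proof}

\end{document}
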